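# Qubit Cost of Quantum Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common quantum generative adversarial network (QGAN) loads a latent variable into a fixed quantum state and then applies a trainable circuit. Generalization bounds compare the trained model with the best model of this form, but do not say how good that model is. Here we determine how many qubits it needs to approximate every distribution on a $d$-dimensional polytope. For Wasserstein error $\epsilon$, the answer is $\max\{d/2,d-2\}\log_2(1/\epsilon)$ to leading order, whereas classical encodings need $d\log_2(1/\epsilon)$. The same constants govern the maximum mean discrepancy with Matérn kernels. Unentangled encodings attain the optimal constant in every dimension except $d=4$, where their best constant is $2.07\ldots$ instead of $2$. As applications, we find the number of qubits needed to learn from a given sample size and the tradeoff between qubits and measurement shots.

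## I. Introduction

A generative model turns simple randomness into complicated data, and its size limits how finely it can do so. In quantum generators for continuous data, the randomness is a classical latent variable $z$ and the output is a vector of expectation values [1–3].

Du, Tu, Wu, Yuan and Tao [1] study generators that first prepare a state $\rho_z$ and then apply a trainable unitary, without re-uploading $z$. They bound the generalization error under the maximum mean discrepancy (MMD), and stress that the prior and the encoding should be designed carefully. Their error is measured relative to the best generator compatible with the encoding. The error of that best generator is not estimated.

Existing expressivity results do not determine it. Barthe et al. [4] prove universality for circuits that re-upload $z$ in a target-dependent way. Their lower bounds on the number of qubits stay bounded as the error tends to zero. Goto, Tran and Nakajima [5] approximate Lipschitz functions with a fixed product encoding on $O(1/\epsilon)$ qubits, and exponential encodings supply many more features per qubit [6]. Counting features, however, ignores the boundedness of a measurement. Two questions therefore arise. How many qubits does the best fixed encoding need to reach every target distribution? And does it need entanglement?

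We answer both. For Wasserstein error $\epsilon$ in dimension $d$, the optimal number of qubits is $(\kappa+o(1))\log_2(1/\epsilon)$, with the following values of $\kappa$.

| Encoding | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| classical | $d$ | $4$ | $d$ |
| unentangled | $d/2$ | $2.07\ldots$ | $d-2$ |
| arbitrary | $d/2$ | $2$ | $d-2$ |

The lower bound for arbitrary encodings uses a linear-algebraic version of the capacity bound for measurements of Cheng, Hsieh and Yeh [7]. The main work is to attain it for all targets at once. We exploit a freedom specific to generative learning: it does not matter which latent value produces which output. Our constructions draw on quantum random access codes [8], random signings of graphs [9], and the use of space-filling curves in classical generators [10].

Sec. II treats classical and arbitrary encodings, and Sec. III treats unentangled ones. Sec. IV gives applications and Sec. V discusses limitations. Two proofs are deferred to the Supplementary Material (SM).

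## II. Qubit cost of QGAN

Fix a polytope $K=\operatorname{conv}\{v_1,\dots,v_J\}\subset\mathbb R^d$ with nonempty interior. An *encoder* consists of a prior $\mathbb P_{\mathcal Z}$ and a measurable family of $N$-qubit states $\rho_z$. The generator outputs

$$G(z)=\sum_j v_j\operatorname{Tr}\!\big(\Pi_jU(\rho_z\otimes|0\rangle\langle0|)U^\dagger\big)=\sum_jv_j\operatorname{Tr}(M_j\rho_z),\qquad z\sim\mathbb P_{\mathcal Z}.\tag{1}$$

Here $U$ is an arbitrary trainable unitary and $\{\Pi_j\}$ is a projective measurement of an output register of $\lceil\log J\rceil$ ancillas. Equivalently, $\{M_j\}$ is an arbitrary POVM, so further ancillas give nothing more.

Ref. [1] reads out all qubits. We read a fixed register so that $N$ can grow while $d$ stays fixed. When $K$ is the probability simplex, $G(z)$ is the vector of outcome probabilities. When $K=[-1,1]^d$, it is a vector of Pauli-$Z$ expectations, as in [3].

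The error $\mathsf D$ is one of the following.

- The Wasserstein distance $W_1$. In this case set $s=1$.
- The (unsquared) MMD of a Matérn kernel with smoothness $\nu\ge1/2$. In this case set $s=\nu+d/2$.

Logarithms are to base two, $\epsilon$ is sufficiently small, and

$$\ell=s^{-1}\log(1/\epsilon).$$

Constants depend only on the $v_j$ and the kernel, and $\|\cdot\|$ denotes the operator norm. SM A proves the following facts by standard approximation theory.

**Lemma 1.** For distributions on $K$, we have $W_1\le C\,\mathsf D^{1/s}$ and $\mathsf D\le C\,W_1^{1/4}$. Every distribution on $K$ is within $\mathsf D$-distance $\epsilon/2$ of one supported on at most $C_02^{d\ell}$ points of $K$.

**Definition 1 (Qubit cost).** An encoder is *$\epsilon$-universal* if, for every distribution $\mathbb Q$ on $K$, some POVM gives $\mathsf D(\operatorname{law}G,\mathbb Q)\le\epsilon$. Let $N_{\rm Q}(\epsilon)$ be the least $N$ admitting such an encoder. Define $N_{\rm S}(\epsilon)$ by also requiring every $\rho_z$ to be fully separable, and $N_{\rm C}(\epsilon)$ by requiring every $\rho_z$ to be diagonal.

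A diagonal encoder is a classical generator with $2^N$ fixed features and a trainable linear last layer.

**Theorem 1.** For every $d\ge1$,

$$N_{\rm C}(\epsilon)=d\,\ell\pm O(\log\ell),\qquad N_{\rm Q}(\epsilon)=\max\{d/2,\,d-2\}\,\ell\pm O(\log\ell).$$

The second value is attained by explicit pure states, each prepared with $\operatorname{poly}(N)$ gates.

The lower bounds follow from two lemmas. For Hermitian $A$, write $f_A(z)=\operatorname{Tr}(A\rho_z)$. Let $k(\eta)$ be the least dimension of a subspace of $L^2(\mathbb P_{\mathcal Z})$ that lies within $\eta$ of every $f_A$ with $\|A\|\le1$.

**Lemma 2.** An $\epsilon$-universal encoder satisfies $k(2^{-\ell})\ge c\,2^{d\ell}/\ell$.

*Proof.* Put $\eta=2^{-\ell}$ and $k=k(\eta)$. Each coordinate of $G$ equals $f_A$ for some $\|A\|\le C$. Hence all generators lie within $C\eta$ of a bounded ball in a space of dimension $dk$. That ball has an $\eta$-net of size $(C/\eta)^{dk}$. The $W_1$ distance between two laws is at most the $L^2$ distance between the maps. By universality and Lemma 1, the distributions on $K$ are therefore covered by $(C/\eta)^{dk}$ Wasserstein balls of some radius $C_1\eta$.

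Choose $2M$ points of $K$ at mutual distance at least $9C_1\eta$, where $M\ge c\eta^{-d}$, and pair them up. A word in $\{0,1\}^M$ selects one point from each pair and defines the uniform distribution on the selected points. The Gilbert–Varshamov bound gives $e^{M/8}$ words at mutual Hamming distance at least $M/4$. Their distributions are at $W_1$ distance at least $9C_1\eta/4$, so no ball contains two of them. Thus $dk\ln(C/\eta)\ge M/8$. ∎

**Lemma 3.** For every $\eta>0$:

- (a) diagonal encoders have $k(\eta)\le2^N$;
- (b) all encoders have $k(\eta)\le\min\{4^N,\,2^N\eta^{-2}\}$;
- (c) fully separable encoders have $k(\eta)\le\sum_{w=0}^N\binom Nw\min\{3^w,\eta^{-2}\}$.

*Proof.* For (a), take the span of the diagonal entries of $\rho_z$.

For the other parts, expand $A=\sum_Pa_PP$ in Pauli strings, so that $\sum_Pa_P^2\le1$. Let $\mathcal P$ be any set of strings. The linear map $a\mapsto\sum_{P\in\mathcal P}a_Pf_P$ has at most $\eta^{-2}\sum_{P\in\mathcal P}\mathbb Ef_P^2$ singular values above $\eta$. Take the span of the corresponding left singular vectors and of the $f_P$ with $P\notin\mathcal P$. This gives

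$$k(\eta)\le|\mathcal P^c|+\eta^{-2}\sum_{P\in\mathcal P}\mathbb Ef_P^2.$$

Since $\sum_Pf_P(z)^2=2^N\operatorname{Tr}\rho_z^2\le2^N$, taking $\mathcal P$ empty or full proves (b).

For a pure product state, the sum of $f_P(z)^2$ over the strings with a given support equals one. By convexity, it is at most one for a fully separable state. Taking $\mathcal P$ to be the strings of weight $w$ with $3^w>\eta^{-2}$ proves (c). ∎

For the upper bounds, we reduce universality to storing a list of points in an order of our choice.

**Definition 2 (Unordered code).** Let $R\in\mathbb N$ and $\Lambda\ge1$. States $\sigma_1,\dots,\sigma_n$ form an *$(R,\Lambda)$-code* if the following holds. For every list $x_1,\dots,x_{Rn}\in[0,1]^d$, there are an injection $\pi:[n]\to[Rn]$ and Hermitian $A_1,\dots,A_d$ of norm at most $\Lambda$ such that

$$\operatorname{Tr}(A_c\sigma_i)=x_{\pi(i),c}\quad\text{for all } i\in[n],\ c\in[d].$$

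**Lemma 4.** An $(R,\Lambda)$-code with $n\ge C_02^{d\ell}$ states yields an $\epsilon$-universal encoder with states $|t\rangle\langle t|\otimes\sigma_i$. The label $t$ occupies $O(\log(R\Lambda\ell))$ qubits.

*Proof.* Let $\delta=2^{-C\ell}$ with $C$ large. By Lemma 1, it suffices to approximate every distribution with at most $n$ atoms to $W_1$ distance $O(\delta)$.

*Types.* By Carathéodory's theorem, each atom can be written as $\sum_{c=0}^dp_cv_{j_c}$, where the $j_c$ are distinct and $p$ is a probability vector with largest entry $p_0$. Replace $p$ by $(1-\delta)p+\delta/(d+1)$, which moves the atom by $O(\delta)$.

Put $\tau=1/((d+1)\Lambda)$. For $c\ge1$, round $p_c$ down to an integer power $q_c$ of $1+\tau$. Then

$$p_c=q_c(1+\tau u_c),\qquad u_c\in[0,1].$$

Call $(j_0,\dots,j_d,q_1,\dots,q_d)$ the *type* of the atom. The number of possible types is at most $T=(C\Lambda\ell)^d$, independently of the target.

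*One type.* Given $Rn$ atoms of one type, with repetitions allowed, apply the code to their vectors $u$. Set

$$M_{j_c}=q_c(I+\tau A_c)\quad(c\ge1),\qquad M_{j_0}=I-\sum_{c\ge1}M_{j_c},$$

and set all other $M_j$ to zero. These operators are positive semidefinite, because $\tau\|A_c\|\le1/(d+1)$ and $\sum_{c\ge1}q_c\le d/(d+1)$. On the states $\sigma_i$, this POVM outputs exactly the $n$ selected atoms.

*A fixed prior.* Put $\beta=1/(2RT)$. Suppose a part of the target of mass $w$ remains to be generated. Some type carries mass at least $w/T$. Cut its atoms into pieces of mass $\beta w/n$. There are at most $n$ atoms, so we get at least $2Rn-n\ge Rn$ whole pieces. One POVM generates $n$ of them, leaving mass exactly $(1-\beta)w$.

Repeat this for $t=0,\dots,t_0-1$, where $t_0=\lceil\beta^{-1}\ln(1/\delta)\rceil$. Give the latent value $(t,i)$ probability $\beta(1-\beta)^t/n$, and assign the remaining probability, at most $\delta$, to $(t_0,1)$. This prior does not depend on the target. Take the direct sum of the POVMs over $t$, with any POVM at $t_0$. It reproduces all but mass $\delta$ of the moved target. ∎

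We will use the matrix Khintchine inequality, in the form obtained by integrating the tail bound for Rademacher series in [11]. For Hermitian $D\times D$ matrices $Y_i$, independent uniform signs $\xi_i$, and $p\ge\max\{2,\log D\}$,

$$\Big(\mathbb E\Big\|\sum_i\xi_iY_i\Big\|^p\Big)^{1/p}\le C\sqrt p\,\Big\|\sum_iY_i^2\Big\|^{1/2}.\tag{2}$$

**Lemma 5.** Let $L\ge2$ and $r$ be integers with $L/2\le r\le L$, and put $W=\max\{1,2^{(1-2/d)L-r}\}$. There is a $(1,CL^3\sqrt W)$-code of $2^L$ pure states on $r+1+\lceil\log L\rceil$ qubits.

*Proof.* *The states.* Identify bit strings with nodes of a binary tree of depth $L$. Pad an internal node $v$ on the left with zeros to length $2r$, and split it into halves $(u_v,w_v)$. For a leaf $z$, let $z|t$ be its prefix of length $t$, and define

$$|\psi_z\rangle=\frac1{\sqrt{2L}}\sum_{t=0}^{L-1}|t\rangle\Big(|0,w_{z|t}\rangle+(-1)^{z_{t+1}}|1,w_{z|t}\oplus u_{z|t}\rangle\Big).\tag{3}$$

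Let $E_v=|0,w_v\rangle\langle1,w_v\oplus u_v|+\text{h.c.}$, which we regard as an edge between two basis states. Distinct nodes of the same depth give distinct edges.

Place the $2^L$ given points on the leaves and fix one coordinate. Let $\mu_v$ be the mean of this coordinate below $v$, and put $y_v=(\mu_{v0}-\mu_{v1})/2$. Define

$$A=\mu_\varnothing I+L\sum_t|t\rangle\langle t|\otimes Y_t,\qquad Y_t=\sum_{|v|=t}y_vE_v.$$

Then $\langle\psi_z|A|\psi_z\rangle=\mu_\varnothing+\sum_t(-1)^{z_{t+1}}y_{z|t}=\mu_z$. Thus every placement is reproduced exactly. It remains to find one for which all $\|Y_t\|$ are small.

*Sorting.* There is a surjection $[0,1]\to[0,1]^d$ that is Hölder continuous with exponent $1/d$ [12]. Choose a preimage of each point and place the points in increasing order of preimage. Nodes of equal depth then span parameter intervals with disjoint interiors. Hence $\sum_{|v|=t}|y_v|^d\le C$, which implies

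$$\sum_{|v|=t}y_v^2\le C\,2^{t\max\{0,\,1-2/d\}}\le C\,2^rW.\tag{4}$$

*Shuffling.* Working down from the root, exchange the two subtrees of each node independently with probability $1/2$. Exchanges at depths less than $t$ permute the coefficients at depth $t$. Exchanges at depth $t$ give them independent uniform signs, and deeper exchanges do not affect them.

The matrix $\sum_{|v|=t}y_v^2E_v^2$ is diagonal. Its entry at a basis state, which we call the *load*, is the sum of $y_v^2$ over the edges meeting that state.

If $t\le r$, each basis state meets at most one edge, so every load is at most one. If $t>r$, each basis state meets exactly one edge below each node of depth $t-r$. Condition on the exchanges at depths less than $t-r$. The values $y_v^2$ on these edges are then independent, and each is uniform among the $2^r$ values at depth $t$ in its subtree. By (4), a load is a sum of independent $[0,1]$-valued variables with mean at most $CW$.

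In both cases $\mathbb Ee^{\rm load}\le e^{CW}$. The largest of the $2^{r+1}$ loads therefore has expectation at most $C(W+L)$. Applying (2) to the signs at depth $t$ gives

$$\mathbb E\|Y_t\|\le C\sqrt{L(W+L)}\le CL\sqrt W.$$

Summing over the $L$ depths and the $d$ coordinates, we find one placement with $\|A\|\le CL^3\sqrt W$ in every coordinate. ∎

*Proof of Theorem 1.* Lemmas 2 and 3(a,b) give the lower bounds. For the upper bounds, let $L=\lceil d\ell+\log C_0\rceil$. The $2^L$ computational basis states form a $(1,1)$-code, so Lemma 4 gives the bound on $N_{\rm C}$.

For $N_{\rm Q}$, apply Lemma 5 with $r=\lceil\max\{1/2,1-2/d\}L\rceil$, so that $W=1$, and then apply Lemma 4. To prepare (3), form a uniform superposition over $t$ and apply a Hadamard gate to the next qubit. Then apply $O(L)$ Pauli and CNOT gates controlled on each value of $t$. ∎

The two regimes of Theorem 1 have different causes. For $d\le4$, the generator can use essentially all $4^N$ parameters of a measurement, which halves the number of qubits. For $d>4$, the boundedness of the measurement is the tighter constraint. A quantum encoder in dimension $d$ then costs as much as a classical encoder in dimension $d-2$.

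**Remark.** The freedom to reorder is essential in Lemma 5. Suppose observables of norm at most $\Lambda$ realize every prescribed labelling of $n$ states by $\{0,1\}$. Under the uniform prior, a random labelling has mean squared distance at least $(1-k/n)/4$ from any $k$-dimensional space. Lemma 3(b) with $\eta=1/(4\Lambda)$ then forces $2^N\ge3n/(64\Lambda^2)$. For polylogarithmic $\Lambda$, this is no leading-order saving over a classical encoding.

## III. Qubit cost of QGAN with unentangled encoding

The states (3) are entangled. We next ask what can be achieved when the encoder consists only of single-qubit rotations with angles depending on $z$. The trainable unitary remains arbitrary.

Let $h$ be the binary entropy. Let $\omega_*=0.609\ldots$ be the solution in $(1/2,3/4)$ of

$$h(\omega_*)=\omega_*\log3.$$

**Theorem 2.** We have $N_{\rm S}(\epsilon)=\kappa_d\,\ell\pm O(\sqrt{\ell\log\ell})$, where

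$$\kappa_d=\max\{d/2,d-2\}\quad(d\ne4),\qquad\kappa_4=2/h(\omega_*)=2.07\ldots.$$

The upper bound is attained by pure product states.

The construction is supplied by the following lemma, proved in SM B.

**Lemma 6.** Fix $\omega\in(0,1)$ and $\gamma\in(0,\log3]$ such that $(d-2)\omega\gamma\le2h(\omega)$, and put $\varrho=h(\omega)+\omega\gamma$. For large $L$, there is an $(R,\Lambda)$-code of at least $2^L$ pure product states on $L/\varrho+O(\sqrt{L\log L})$ qubits, with $\log(R\Lambda)=O(\sqrt{L\log L})$.

*Proof of Theorem 2.* *Lower bound.* For $d\ne4$ it follows from Theorem 1. For $d=4$, define $\theta\in(0,1)$ by $3^\theta=\omega_*/(1-\omega_*)$. Insert $\min\{3^w,\eta^{-2}\}\le3^{\theta w}\eta^{-2(1-\theta)}$ into Lemma 3(c). Together with Lemma 2, this gives

$$c\,2^{4\ell}/\ell\le(1+3^\theta)^N\,2^{2(1-\theta)\ell}.$$

Our choice of $\theta$ ensures that

$$\log(1+3^\theta)=h(\omega_*)+\theta\omega_*\log3=(1+\theta)h(\omega_*).$$

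Hence $N\ge2\ell/h(\omega_*)-O(\log\ell)$.

*Upper bound.* Lemmas 6 and 4, with $L=\lceil d\ell+\log C_0\rceil$, give $N\le d\ell/\varrho+O(\sqrt{\ell\log\ell})$. The label register is in a basis state, so the encoder remains a product. Choose the parameters as follows.

- For $d\le3$, take $\omega=3/4$ and $\gamma=\log3$. Then $\omega\gamma<1.19<2h(\omega)$ and $\varrho=2$.
- For $d=4$, take $\omega=\omega_*$ and $\gamma=\log3$. The constraint holds with equality and $\varrho=2h(\omega_*)$.
- For $d\ge5$, take $\omega=1/2$ and $\gamma=4/(d-2)<\log3$. The constraint holds with equality and $\varrho=d/(d-2)$.

In each case $d/\varrho=\kappa_d$. ∎

The exception at $d=4$ has a simple origin. Most Pauli strings have weight near $3N/4$, whereas the squared Pauli expectations of a pure product state concentrate at weight near $N/2$. In low dimension the optimum requires using nearly as many strings as possible. In high dimension it requires using nearly all of the expectation mass. In dimension four it requires both, which product states cannot provide.

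## IV. Applications

### A. Learning from finite data

Given $m$ samples from $\mathbb Q$, train the generator by minimizing the MMD between its law and the empirical distribution $\mathbb Q^m$.

**Corollary 1.** For the Matérn kernels above, there is an encoder on

$$N=\frac{\max\{d/2,d-2\}}{2\nu+d}\log m+O(\log\log m)$$

qubits whose trained generator has expected MMD $O(m^{-1/2})$ from $\mathbb Q$, uniformly over distributions $\mathbb Q$ on $K$. No encoder and training rule achieve this guarantee with a smaller leading coefficient.

*Proof.* Use Theorem 1 with $\epsilon=m^{-1/2}$. The trained law is within $\epsilon$ of $\mathbb Q^m$. Since the kernel is bounded, the variance of the empirical kernel mean gives $\mathbb E\,\mathrm{MMD}^2(\mathbb Q^m,\mathbb Q)\le C/m$. The triangle inequality proves the upper bound. Conversely, any rule with this guarantee shows that its encoder is $O(m^{-1/2})$-universal. ∎

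### B. Trading qubits for shots

Following [4], we may also allow outputs $G(z)=(\operatorname{Tr}A_c\rho_z)_{c\le d}$ for observables of large norm $\Lambda$. Estimating these outputs to accuracy $\epsilon$ by sample means takes of order $S=\Lambda^2/\epsilon^2$ shots in the worst case.

**Corollary 2.** Let $\mathsf D=W_1$, fix $a>0$, and allow all observables of norm at most $\Lambda=\epsilon^{-a}$. The qubit cost is then $\max\{d/2,\,d-2-2a\}\,\ell\pm O_a(\log\ell)$. Equivalently, the optimal $N$ satisfies

$$2^N\min\{2^N,S\}=\widetilde\Theta(\epsilon^{-d}).$$

*Proof.* For the lower bound, use Lemma 3(b) with $\eta=\epsilon/\Lambda$. The proof of Lemma 2 then applies with a ball of radius $C\Lambda$, because $\log(\Lambda/\epsilon)=O(\ell)$.

For the upper bound, rescale $K$ into the unit cube and round the target to finitely many atoms. Sort them along the curve in Lemma 5, and cut them into $2^L$ consecutive pieces of equal mass. The $d$-th powers of the diameters of these pieces sum to at most $C$. Replacing each piece by one point therefore costs at most $C2^{-L/d}$ in $W_1$. Take $L=d\ell+O(1)$ and apply Lemma 5 with

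$$r=\big\lceil\max\{L/2,\ (1-2/d)L-2a\ell+7\log L\}\big\rceil.$$

The resulting observables have norm $o(\Lambda)$, also after undoing the rescaling. ∎

## V. Discussions

Theorems 1 and 2 determine the best approximation guarantee for the encode-then-train architecture, complementing the generalization analysis of [1]. They show that a quantum encoding saves a constant fraction of the qubits in every fixed dimension. Entanglement in the encoder improves that fraction only when $d=4$.

The advantage concerns the size of the encoded register, and the comparison is with classical generators whose features are fixed. Our proofs allow arbitrary trainable unitaries and give no saving in trainable gates or training time. The lower bounds also rely on the absence of re-uploading, with which $d$ qubits suffice at every accuracy [4].

We have not determined the cost for the Gaussian kernel, for restricted classes of smooth targets, or for a bounded number of re-uploading rounds.

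# Supplementary Material

## SM A. Proof of Lemma 1

For $\mathsf D=W_1$, the inequalities follow from the boundedness of $K$, and the last claim follows by rounding to a net. Now consider a Matérn kernel. Its reproducing kernel Hilbert space is $H^s(\mathbb R^d)$, with an equivalent norm [13]. Up to constants, its MMD is thus the supremum of $|\int f\,d(\mathbb P-\mathbb Q)|$ over $\|f\|_{H^s}\le1$.

*Comparison with $W_1$.* Let $f$ be 1-Lipschitz on $K$ and vanish at one point. Extend it to a $C$-Lipschitz function supported in a fixed ball, so that $\|f\|_{H^1}\le C$. Its convolution $f_a$ with a Gaussian of width $a\le1$ satisfies $\|f-f_a\|_\infty\le Ca$ and $\|f_a\|_{H^s}\le Ca^{1-s}$. By Kantorovich duality, $W_1\le Ca+Ca^{1-s}\mathsf D$. Taking $a=\min\{1,\mathsf D^{1/s}\}$ proves the first inequality.

Since $s-d/2\ge1/2$, functions in the unit ball of $H^s$ are uniformly $1/4$-Hölder. An optimal coupling and Jensen's inequality give $\mathsf D\le CW_1^{1/4}$.

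*Atomic approximation.* We use the adaptive partition of Birman and Solomyak [14]. Fix an integer $M$ and put $\alpha=s/d-1/2>0$. Start from a cube containing $K$, with volume normalized to one. Split a cube $I$ dyadically whenever

$$\mathbb Q(I)\,|I|^\alpha>M^{-1-\alpha}.$$

At depth $j$, at most $\min\{2^{jd},M^{1+\alpha}2^{-jd\alpha}\}$ cubes are split. The process therefore ends with $O(M)$ cubes.

On each final cube, Carathéodory's theorem replaces $\mathbb Q|_I$ by a positive measure on $O(1)$ points of $\bar I\cap K$ with the same moments of degree less than $s$. The Bramble–Hilbert lemma, including its fractional form [15], and the Sobolev embedding give

$$\inf_{\deg P<s}\|f-P\|_{L^\infty(I)}\le C|I|^\alpha|f|_{H^s(I)}.$$

The Sobolev–Slobodeckij seminorms satisfy $\sum_I|f|_{H^s(I)}^2\le C\|f\|_{H^s}^2$. For $\|f\|_{H^s}\le1$, the integration error is thus at most

$$C\sum_I\mathbb Q(I)|I|^\alpha|f|_{H^s(I)}\le CM^{-1-\alpha}\sqrt M=CM^{-s/d}.$$

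Taking $M=\lceil C\epsilon^{-d/s}\rceil$ completes the proof. ∎

## SM B. Proof of Lemma 6

We first construct product states with a small dual basis and then concatenate them. We use the Bourgain–Tzafriri restricted invertibility theorem in the following form [16, Theorem 2].

> A nonzero real matrix $F$ with $M$ columns has $\lfloor\|F\|_{\rm F}^2/(4\|F\|^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|F\|_{\rm F}^2/(4M)$.

**Lemma 7.** For large $b$, there are $q=2^{\varrho b\pm O(\log b)}$ pure product states $\sigma_1,\dots,\sigma_q$ on $b$ qubits and Hermitian operators $B_1,\dots,B_q$ such that

$$\operatorname{Tr}(B_i\sigma_j)=\delta_{ij},\qquad\Big\|\sum_iB_i^2\Big\|\le\Gamma:=4\cdot2^{\omega\gamma b}.$$

*Proof.* Choose a positive probability vector $(\lambda_1,\lambda_2,\lambda_3)$ of entropy $\gamma$, and put $w_c=\lfloor\omega\lambda_cb\rfloor$. Let $\mathcal T$ be the set of Pauli strings with exactly $w_1,w_2,w_3$ factors $X,Y,Z$, respectively. Stirling's formula gives $|\mathcal T|=2^{\varrho b\pm O(\log b)}$.

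Consider the $M=8^b$ product states whose Bloch vectors have the form $(\pm\sqrt{\lambda_1},\pm\sqrt{\lambda_2},\pm\sqrt{\lambda_3})$. Set $F_{P,\sigma}=\operatorname{Tr}(P\sigma)$ for $P\in\mathcal T$. Every entry equals $\pm\sqrt\zeta$, where

$$\zeta=\prod_c\lambda_c^{w_c}\ge2^{-\omega\gamma b}.$$

Distinct strings give distinct characters of the $3b$ signs, so $FF^{\mathsf T}=M\zeta I$. Restricted invertibility selects $q=\lfloor|\mathcal T|/4\rfloor$ columns. They form a matrix $F_0$ whose pseudoinverse satisfies

$$F_0^+F_0=I,\qquad\|F_0^+\|^2\le\frac4{\zeta|\mathcal T|}.$$

Let the $\sigma_i$ be the selected states, and set $B_i=\sum_P(F_0^+)_{iP}P$. Then $\operatorname{Tr}(B_i\sigma_j)=\delta_{ij}$. For every unit vector $\phi$,

$$\sum_i\|B_i\phi\|^2\le\|F_0^+\|^2\sum_{P\in\mathcal T}\|P\phi\|^2\le4/\zeta\le\Gamma.\qquad∎$$

*Proof of Lemma 6.* Apply Lemma 7 with $b=\lceil\sqrt{L\log L}\rceil$, and put

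$$t=\lceil L/\log q\rceil,\qquad g=\lfloor q^{1/d}\rfloor,\qquad p=2tb.$$

The hypothesis is equivalent to $\omega\gamma/2\le\varrho/d$. Therefore

$$\sqrt\Gamma/g\le b^{O(1)}.\tag{5}$$

The code consists of the $q^t\ge2^L$ states $\sigma_{\mathbf i}=\sigma_{i_1}\otimes\dots\otimes\sigma_{i_t}$. They occupy $tb=L/\varrho+O(\sqrt{L\log L})$ qubits.

We prove the following statement by induction on $j\le t$, for numbers $\Lambda_j$ determined below. Given $(2q)^j$ points in an axis-parallel cube of side $a$, there are a deterministic point $\bar x$ of the cube, a random injection $\pi$ from $[q]^j$ into the list, and random Hermitian $A_1,\dots,A_d$ on $jb$ qubits such that

$$\operatorname{Tr}(A_c\sigma_{\mathbf i})=x_{\pi(\mathbf i),c}-\bar x_c,\qquad\mathbb EA_c=0,\qquad(\mathbb E\|A_c\|^p)^{1/p}\le a\Lambda_j.\tag{6}$$

For $j=0$, take $\bar x$ to be the given point, $A_c=0$ and $\Lambda_0=0$.

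For the inductive step, divide the cube into $g^d\le q$ subcubes of side $a/g$. Within each, group the points into batches of size $(2q)^{j-1}$. Each subcube wastes less than one batch, so there are at least $q$ full batches. Apply the inductive hypothesis independently to $q$ of them, obtaining $\bar x^k$ and $A_c^k$ for $k\in\mathbb Z_q$.

Let $\bar x$ be the average of the $\bar x^k$. Choose an independent uniform shift $u\in\mathbb Z_q$, assign batch $k$ to the first index $k+u$, and set

$$A_c=\sum_kB_{k+u}\otimes A_c^k+\sum_k(\bar x_c^k-\bar x_c)\,B_{k+u}\otimes I.\tag{7}$$

The first identity in (6) follows from $\operatorname{Tr}(B_i\sigma_j)=\delta_{ij}$. The first sum in (7) has mean zero by induction. The second has mean zero because $\mathbb EB_{k+u}$ does not depend on $k$.

By Cauchy–Schwarz, the second sum has norm at most $a\sqrt{q\Gamma}$. Conditionally on $u$, the terms of the first sum are independent and centered, and

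$$\Big\|\sum_kB_{k+u}^2\otimes(A_c^k)^2\Big\|\le\Gamma\max_k\|A_c^k\|^2.$$

Symmetrization and (2) bound the $L^p$ norm of the first sum by

$$C\sqrt{p\Gamma}\,\Big(\mathbb E\max_k\|A_c^k\|^p\Big)^{1/p}\le C\sqrt{p\Gamma}\;q^{1/p}\,\frac ag\,\Lambda_{j-1}.$$

Since $q\le4^b$, we have $q^{1/p}\le2$. By (5), statement (6) therefore holds with

$$\Lambda_j=(tb)^C\Lambda_{j-1}+2^{Cb}.$$

It follows that $\log\Lambda_t=O(t\log(tb)+b)=O(\sqrt{L\log L})$.

Finally, take $j=t$ and the unit cube. Some realization has $\sum_c\|A_c\|\le d\Lambda_t$. The observables $A_c+\bar x_cI$ then show that the states form an $(R,\Lambda)$-code with $R=2^t$ and $\Lambda=1+d\Lambda_t$. ∎
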